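# Minimal Order Robust Output Regulation of Unstable Linear Systems with Many Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least order of a time-invariant robust error feedback controller without feedthrough for a possibly unstable plant with $p$ outputs. The exosystem has $q$ simple frequencies taken from a fixed sequence, so the internal model requires $pq$ states. We prove two results for large $q$. (i) The internal model alone suffices for stabilizable and detectable regular linear systems with $p\ge2$ whose transfer function is not of bounded type in the left half-plane. Here the frequencies must have a finite accumulation point, or may be the harmonics of any period if the semigroup is analytic. (ii) For finite-dimensional plants the least order of a complex controller is exactly $pq+\kappa$, where $\kappa$ counts the nonpositive eigenvalues of an explicit Hermitian matrix. Here the frequencies must have infinitely many accumulation points, or may be any unbounded sequence if the plant has no blocking zeros. We apply the first result to boundary controlled heat equations with arbitrarily many unstable modes.

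## 1 Introduction

This paper concerns the number of states needed for robust output regulation of a linear system

$$\dot x(t)=Ax(t)+Bu(t)+E\zeta(t),\qquad y(t)=Cx(t)+Du(t) \tag{1.1}$$

with $m$ inputs and $p$ outputs. The disturbance $E\zeta$ and the reference $y_{\rm ref}=-F\zeta$ come from the exosystem

$$\dot\zeta(t)=S_q\zeta(t),\qquad S_q=\operatorname{diag}(i\omega_1,\dots,i\omega_q). \tag{1.2}$$

The controller is driven by the error $e=y-y_{\rm ref}$ and has the form

$$\dot z(t)=\mathcal G_1z(t)+\mathcal G_2e(t),\qquad u(t)=Kz(t). \tag{1.3}$$

Let $N_q$ be the least order of a robust controller. The internal model principle [7, 17] gives $N_q\ge pq$.

For stable plants this bound is attained by the low-gain controllers of Davison [5], Hämäläinen and Pohjolainen [8], Rebarber and Weiss [18], and Paunonen [14, Thm. 4.1]. Natarajan and Weiss [13] constructed minimal order controllers for stable nonlinear plants. If a feedthrough is added to (1.3), the same order suffices for plants that static output feedback can stabilize [14, Rem. 4.2]. Related designs use passivity [15, 18] or high gain [2].

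For other unstable plants the available controllers have a separate stabilizing part. It is a full copy of the plant in [14, Secs. 5–6] and a finite-dimensional approximation in [16, 19]. Minimizing the order of a stabilizing controller is difficult in general, since even the existence of a static one is NP-hard to decide [1, 11].

The contrast between the two kinds of controllers in [14] suggests a question that does not seem to have been studied: *when can the internal model stabilize the plant by itself?* Its poles are fixed on the imaginary axis, but the number of its free gains grows with $q$. We therefore fix a plant and a sequence $(\omega_k)$, and determine $N_q$ for large $q$.

Our first main result, Theorem 4.2, gives conditions under which $N_q=pq$ for an unstable regular linear system. They hold, for example, if the system is stabilizable and detectable, $p\ge2$, the semigroup is analytic, the frequencies are admissible harmonics of any period, and the poles of the transfer function violate the Blaschke condition. No restriction is placed on the number of unstable poles or on the location of the zeros away from the frequencies. The proof uses oscillators whose steady-state effect on a chosen output is zero. Their transients can move the poles of the plant while their own poles stay fixed.

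Our second main result, Theorem 5.1, shows that finite-dimensional plants can obstruct this, and measures the obstruction exactly. We always have $N_q\ge pq+\kappa$, where $\kappa$ is computed from a compression of the Hermite matrix of $\det(s-A)$. Equality holds for large $q$ if the frequencies have infinitely many accumulation points, or if they are unbounded and there are no blocking zeros. For a generic strictly proper plant with $m\ge2$, any $q\ge\dim X$ admissible frequencies give

$$N_q=\begin{cases}pq&\text{if }\operatorname{Re}\operatorname{tr}A<0,\\ pq+1&\text{otherwise.}\end{cases}$$

Several tools are classical. Output-nulling directions come from geometric control [12]. The link between density and bounded type is that of Douglas, Shapiro and Shields [6]. We also use strong stabilization [9, 22], the reduction to a cyclic plant [3], and Hermite's forms [10]. The index $\kappa$ is of the kind that occurs in Takagi's interpolation problem [20].

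As in [14], controllers are complex; real ones are obtained in Remark 4.4 for the first result. Except in Corollary 5.2 we give no bound for the required $q$, and we do not estimate stability margins. Infinite-dimensional plants with one input are not covered.

Section 2 states the assumptions, and Section 3 shows how to complete a partial internal model. The main results are proved in Sections 4 and 5, and heat equations are treated in Section 6. The Appendix contains two lemmas on polynomials.

## 2 The Plant, the Exosystem and the Controller

We write $\mathbb C_\pm$ for the open right and left half-planes and $R(s,A)=(s-A)^{-1}$. Zeros are counted with multiplicity. The plant is a regular linear system on a complex Banach space $X$, with $U=\mathbb C^m$, $Y=\mathbb C^p$, semigroup $T(t)$ and transfer function $P(s)=C_\Lambda R(s,A)B+D$. A *blocking zero* is a point where $P$ is analytic and equals the zero matrix. Our standing assumptions are those of [14].

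**Assumption 2.1.** The pair $(A,B)$ is exponentially stabilizable. For some $L\in\mathcal L(Y,X)$ the semigroup of $A_L=A+LC_\Lambda$ is exponentially stable.

**Assumption 2.2.** The real numbers $\omega_1,\omega_2,\dots$ are distinct. Each $i\omega_k$ lies in $\rho(A)$, and each $P(i\omega_k)$ is surjective.

The *order* of (1.3) is the dimension $N$ of its state space $\mathbb C^N$. We allow $N=0$. The controller is *robust* if it solves the robust output regulation problem of [14, Sec. 3]. This means that the closed loop is exponentially stable and $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty)$ for some $\alpha>0$, and that this decay persists under all admissible perturbations preserving closed-loop stability. We only need the following characterization.

**Theorem 2.3** ([14, Thm. 3.4]). *An exponentially stabilizing controller is robust for (1.2) if and only if $\dim\ker(i\omega_k-\mathcal G_1)\ge p$ for $k=1,\dots,q$.*

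## 3 Closed-Loop Stability and Completion of the Internal Model

Fix $\beta\in(0,1)$ such that $A_L+2\beta$ generates a stable semigroup. For $\operatorname{Re}s>-\beta$ let

$$M(s)=I+C_\Lambda R(s,A_L)L,\qquad P_L(s)=C_\Lambda R(s,A_L)(B+LD)+D .$$

These functions are bounded and analytic, and $M(s)\to I$ as $|s|\to\infty$ by the Riemann–Lebesgue lemma. At points of $\rho(A)$ the matrix $M$ is invertible and $P=M^{-1}P_L$. We use this formula to extend $P$ meromorphically. For $\zeta=0$ the plant can be written as $\dot x=A_Lx+(B+LD)u-Ly$, and the Laplace transforms satisfy

$$M(s)\hat y(s)-P_L(s)\hat u(s)=C_\Lambda R(s,A_L)x(0). \tag{3.1}$$

To a controller we associate

$$G=K(s-\mathcal G_1)^{-1}\mathcal G_2,\qquad d=\det(s-\mathcal G_1),\qquad P_G=(I-PG)^{-1}P,$$

and the *characteristic function*

$$\chi=\det\begin{pmatrix}M&-P_LK\\-\mathcal G_2&s-\mathcal G_1\end{pmatrix}=d\,\det(M-P_LG).$$

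We have $\chi/(s+1)^N\to1$ at infinity, so $\chi$ has finitely many zeros in $\overline{\mathbb C_+}$. The function $P_G=(M-P_LG)^{-1}P_L$ is bounded for large $|s|$, and $\chi P_G$ is analytic by Cramer's rule. Moreover,

$$P=(I+P_GG)^{-1}P_G. \tag{3.2}$$

Suppose a second controller, with characteristic polynomial $d_1$ and transfer function $g(s)v^T$, is added in parallel. Here $g$ is a column and $v\in\mathbb C^p$. The new characteristic function is

$$\chi'=d_1\,\chi\,(1-v^TP_G\,g). \tag{3.3}$$

Adding a *mode* at $\omega$ means adding one state, with $d_1=s-i\omega$ and $g=u/(s-i\omega)$.

**Lemma 3.1.**

(a) *If $\chi$ has no zeros in $\overline{\mathbb C_+}$, the closed loop is exponentially stable.*

(b) *The matrix $(M(\lambda),P_L(\lambda))$ is surjective for $\lambda\in\overline{\mathbb C_+}$. Every zero of $\chi$ in $\overline{\mathbb C_+}\setminus\sigma(\mathcal G_1)$ is a pole of $P_G$.*

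(c) *If $\chi(i\omega_k)\ne0$ and $d$ vanishes at $i\omega_k$ to order less than $p$, then $P_G(i\omega_k)\neq0$.*

*Proof.* (a) Divide the last block row of the matrix defining $\chi$ by $s+1$. The result is invertible over $H^\infty(\mathbb C_+)$. By (3.1) and the controller equation, it maps $(\hat y,\hat z)$ to an element of $H^2$. Hence $y,z\in L^2(0,\infty)$. Since $A_L$ is stable, also $x\in L^2(0,\infty;X)$, and the Datko–Pazy theorem applies.

(b) Let $\eta\in Y$. By stabilizability, there is an input for which the input and the output starting from $x(0)=L\eta$ lie in an exponentially weighted $L^2$ space. Then (3.1) gives $\eta=M(\eta-\hat y)+P_L\hat u$ on $\overline{\mathbb C_+}$, which proves surjectivity.

If $\chi(\lambda)=0$ and $\lambda\notin\sigma(\mathcal G_1)$, a nonzero row annihilates $(M-P_LG)(\lambda)$. If $P_G$ were analytic at $\lambda$, this row would also annihilate $P_L=(M-P_LG)P_G$, and hence $M$, at $\lambda$. This contradicts surjectivity.

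(c) Near $i\omega_k$ the function $P$ has an analytic right inverse $P^{\rm r}$, and $(I-PG)^{-1}=P_GP^{\rm r}$. The determinant of this matrix is $d\det M/\chi$. If $P_G(i\omega_k)=0$, the determinant vanishes to order at least $p$. ∎

**Lemma 3.2.** *Let $\chi(i\omega)\ne0$ and $v^TP_G(i\omega)u=-1$, and add the mode $\varepsilon uv^T/(s-i\omega)$. For small $\varepsilon>0$ the function $\chi'$ has no more zeros in $\overline{\mathbb C_+}$ than $\chi$. It is nonzero on any given finite subset of $i\mathbb R$ on which $\chi$ is nonzero.*

*Proof.* We have $\chi'=(s-i\omega)\chi-\varepsilon\chi v^TP_Gu$. For large $|s|$ the second term is uniformly $O(\varepsilon)$ relative to the first. By Rouché's theorem, the zeros of $\chi'$ in $\overline{\mathbb C_+}$ are small perturbations of those of $(s-i\omega)\chi$. The zero at $i\omega$ moves to $i\omega-\varepsilon+O(\varepsilon^2)$, and both claims follow. ∎

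**Lemma 3.3.** *Suppose $\chi$ has no zeros in $\overline{\mathbb C_+}$ and $\mathcal G_1=\operatorname{diag}(i\omega_k)_{k\in J}\oplus G'$. Here $J\subset\{1,\dots,q_0\}$, and $G'$ is a $\kappa\times\kappa$ matrix without imaginary eigenvalues. Then $N_q\le pq+\kappa$ for all $q\ge q_0$.*

*Proof.* As long as some $i\omega_k$ with $k\le q$ occurs fewer than $p$ times in $\mathcal G_1$, Lemmas 3.1(c) and 3.2 let us add a mode at $\omega_k$ without creating zeros in $\overline{\mathbb C_+}$. The final controller is robust by Lemma 3.1(a) and Theorem 2.3. ∎

We call a controller *simple* if $\mathcal G_1$ is diagonal with distinct entries among the $i\omega_k$, and $\chi\neq0$ on $\sigma(\mathcal G_1)$. The controller of order zero is simple.

## 4 The Minimal Robust Controller for Unstable Regular Systems

Let $\mathcal B$ be the field of quotients of bounded analytic functions on $\mathbb C_-$. It contains all rational functions. It also contains the Cauchy transforms of finite measures on $i\mathbb R$, since these are linear combinations of functions with positive real part.

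A matrix function that is meromorphic for $-\beta<\operatorname{Re}s<0$ is *of bounded type* if its entries extend to elements of $\mathcal B$. It is *projectively of bounded type* if it is a scalar meromorphic multiple of such a matrix. The poles $\lambda_j\in\mathbb C_-$ of a function of bounded type satisfy the Blaschke condition

$$\sum_j\frac{|\operatorname{Re}\lambda_j|}{1+|\lambda_j|^2}<\infty. \tag{4.1}$$

**Assumption 4.1.** Either $(\omega_k)$ has a finite accumulation point, or $T(t)$ is analytic and $\sum_k(1+|\omega_k|)^{-1}=\infty$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, together with one of the following conditions.*

(i) *Either $p\ge2$ and $P$ is not of bounded type, or $p=1$ and $P$ is not projectively of bounded type.*

(ii) *$T(t)$ is analytic, and $P$ is a nonrational meromorphic function on $\mathbb C$ of order less than one without blocking zeros. For some $\gamma\ge0$ the function $|\omega|^\gamma P(i\omega)$ has nonzero finite limits as $\omega\to\pm\infty$.*

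*Then $N_q=pq$ for all sufficiently large $q$, and the minimum is attained with $\mathcal G_1=\operatorname{diag}(i\omega_1I_Y,\dots,i\omega_qI_Y)$.*

We first remove the unstable poles that are visible in one scalar output.

**Lemma 4.3.** *Let the three assumptions hold, and let $r=v^TP_G$ for some controller and some $v\ne0$. Suppose that*

(a) *$r$ is not projectively of bounded type, or*

(b) *condition (ii) holds with $r$ in place of $P$.*

*Let $a$ be the monic polynomial of least degree such that $ar$ is analytic on $\overline{\mathbb C_+}$. For every $k_0$ there are a finite set $J$ of indices $k>k_0$ and vectors $u_k\in U$ such that*

$$a(s)\prod_{k\in J}(s-i\omega_k)\,\Bigl(1-\sum_{k\in J}\frac{r(s)u_k}{s-i\omega_k}\Bigr) \tag{4.2}$$

*has no zeros in $\overline{\mathbb C_+}$.*

*Proof.* **Step 1°: A uniqueness set.** The matrix $P_G(i\omega_k)$ is finite and surjective for all but finitely many $k$. We may thus assume that $r(i\omega_k)$ is finite and nonzero for $k>k_0$. Put

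$$\delta=a/(s+1)^{\deg a},\qquad w=(w_1,\dots,w_m)=\delta r .$$

After decreasing $\beta$, the row $w$ is bounded and analytic on $\Sigma=\{\operatorname{Re}s>-\beta\}$.

If $T(t)$ is analytic, we enlarge $\Sigma$ by a sector $|\arg(s-s_0)|<\theta$ with $\theta>\pi/2$ and $s_0$ large. Admissibility bounds $CR(s,A)$ and $R(s,A)B$ by a multiple of $|s|^{-1/2}$ for large positive $s$, and the resolvent identity extends the bounds to the sector. Hence $P'(s)=O(1/|s|)$ there, and integration along arcs shows that $P$ is bounded on the sector. For large $s_0$ the same holds for $P_G$ and $w$.

A bounded analytic function on $\Sigma$ that vanishes at all $i\omega_k$ with $k>k_0$ is identically zero. This is clear if there is a finite accumulation point. Otherwise $|\omega_k|\to\infty$, and we map the sector onto $\mathbb C_+$ by $(s-s_0)^{\pi/2\theta}$. The Blaschke sum of the image points is comparable to $\sum|\omega_k|^{-\pi/2\theta}$, which diverges.

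**Step 2°: Oscillators that are invisible in steady state.** Let $\mathcal A$ be the algebra of functions analytic on $\mathbb C_+$ and continuous on $\overline{\mathbb C_+}\cup\{\infty\}$, with the supremum norm. Let $\mathcal A_0$ be the ideal of functions vanishing at infinity, and define

$$\mathcal M=\operatorname{span}\Bigl\{\frac{w(s)u}{s-i\omega_k}\ \Big|\ k>k_0,\ w(i\omega_k)u=0\Bigr\}\subset\mathcal A_0 .$$

Let $\mu$ be any finite complex measure on $i\mathbb R$ that annihilates $\mathcal M$, and put

$$\Phi(\lambda)=\int\frac{w(s)-w(\lambda)}{s-\lambda}\,d\mu(s).$$

By Schwarz's lemma the integrand is uniformly bounded for $\lambda\in\Sigma$, so $\Phi$ is bounded and analytic on $\Sigma$. If $k>k_0$ and $w(i\omega_k)u=0$, then $\Phi(i\omega_k)u=0$. Thus $\Phi(i\omega_k)$ is a multiple of $w(i\omega_k)$, and Step 1° gives

$$\Phi_jw_l=\Phi_lw_j\qquad\text{for all }j,l. \tag{4.3}$$

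For $\operatorname{Re}\lambda<0$ we have $\Phi=\Theta-\Theta_0w$, where

$$\Theta(\lambda)=\int\frac{w(s)\,d\mu(s)}{s-\lambda},\qquad\Theta_0(\lambda)=\int\frac{d\mu(s)}{s-\lambda}$$

are analytic on $\mathbb C_-$ and of bounded type.

**Step 3°: There is $f\in\mathcal M$ such that $\delta-f$ is invertible in $\mathcal A$.** The invertible elements form an open set, so it suffices to find $f$ in $\overline{\mathcal M}$.

Assume (a). By (4.3), $\Theta_jw_l=\Theta_lw_j$. If $\Theta\not\equiv0$, then $r$ is a scalar multiple of $\Theta$, which is excluded. Hence $\mu$ annihilates $w_j(s)/(s-\lambda)$ for all $j$ and all $\lambda\in\mathbb C_-$. The functions $1/(s-\lambda)$ span a dense subspace of $\mathcal A_0$, so the Hahn–Banach theorem gives $w_j\mathcal A_0\subset\overline{\mathcal M}$.

The row $w$ is nonzero at the roots of $a$, and $\delta(\infty)=1$. Thus some linear combination $f_0$ of the functions $w_j/(s+1)$ has no common zero with $\delta$ in $\overline{\mathbb C_+}\cup\{\infty\}$. The algebra $\mathcal A$ is isomorphic to the disc algebra, which has stable rank one [9]. This means that for such a pair there is $f_1\in\mathcal A$ with $\delta-f_1f_0$ invertible. We have $f_1f_0\in\overline{\mathcal M}$, as required.

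Assume (b). Now $w$ is meromorphic on $\mathbb C$ and has no zeros. By (4.3), $\Phi=\varphi w$ for a scalar meromorphic function $\varphi$. On $\mathbb C_-$ we have

$$(\varphi+\Theta_0)\,w=\Theta .$$

It follows that $\varphi$ is entire and equals $-\Theta_0$ at the poles of $w$.

The definition of $\Phi$ gives $|\Phi_j|\le c(1+|w_j|)$ on $\mathbb C$, and hence $|\varphi|\le c(1+1/|w_j|)$ for each $j$. By Nevanlinna's first main theorem $\varphi$ has order less than one. It is also polynomially bounded on $i\mathbb R$. By the Phragmén–Lindelöf principle it is a polynomial.

The same principle shows that the nonrational row $w$ has infinitely many poles. They lie outside $\Sigma$, so their real parts tend to $-\infty$, and $\Theta_0$ tends to zero along them. Therefore $\varphi=0$ and $\Theta=\Theta_0w$.

Since $w$ has a pole of order at least $\deg a$ at $-1$, the function $\Theta_0$ vanishes there to at least that order. Thus $\mu$ annihilates $(s+1)^{-l}$ for $1\le l\le\deg a$. Hence $\delta-1\in\overline{\mathcal M}$, and $\delta-(\delta-1)=1$ is invertible.

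**Step 4°: Damping the oscillators.** Write $f=\sum_{k\in J}wu_k/(s-i\omega_k)$ with $w(i\omega_k)u_k=0$. Choose $u_k'$ with $w(i\omega_k)u_k'=-(\delta-f)(i\omega_k)$, and replace $u_k$ by $u_k+\varepsilon u_k'$. Up to the factor $(s+1)^{\deg a}$, the function (4.2) becomes

$$\prod_{k\in J}(s-i\omega_k)\Bigl(\delta-f-\varepsilon\sum_{k\in J}\frac{wu_k'}{s-i\omega_k}\Bigr).$$

For $\varepsilon=0$ its only zeros in $\overline{\mathbb C_+}$ are the simple zeros $i\omega_k$, $k\in J$. As in Lemma 3.2, for small $\varepsilon>0$ they move to $i\omega_k-\varepsilon+O(\varepsilon^2)$ and no others appear. ∎

*Proof of Theorem 4.2.* By Lemma 3.3 it suffices to find a simple controller for which $\chi$ has no zeros in $\overline{\mathbb C_+}$.

Given a simple controller and a row $r=v^TP_G$ as in Lemma 4.3, we add the modes provided by that lemma. We take $k_0$ so large that the new frequencies are unused and are not zeros of $\chi$. By (3.3), $\chi'$ is the product of (4.2) and $\chi/a$. The latter is analytic because $\chi r$ is. Thus the new controller is simple, and exactly $\deg a$ zeros have been removed from $\overline{\mathbb C_+}$.

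If $p=1$, we start from the controller of order zero and take $r=P$. Then $\chi=M$ has the same zeros as $a$ in $\overline{\mathbb C_+}$ by Lemma 3.1(b), and one application completes the proof.

Let $p\ge2$, and suppose the current $\chi$ has a zero in $\overline{\mathbb C_+}$. By Lemma 3.1(b), the vectors $v$ for which $v^TP_G$ has no pole in $\overline{\mathbb C_+}$ form a proper subspace $V_0$. It is enough to find $v\notin V_0$ to which Lemma 4.3 applies, since we can then repeat the step.

*Condition (ii).* The function $P_G$ satisfies (ii) as well. In particular, it has no blocking zeros on $\sigma(\mathcal G_1)$ by Lemma 3.1(c), and none elsewhere by (3.2). It is finite and surjective outside a countable set. For each point of this set, the vectors $v$ for which $v^TP_G$ vanishes there form a proper subspace. So do the vectors for which the row is rational, and those for which one of its two limits is zero. We choose $v$ outside $V_0$ and these countably many subspaces.

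*Condition (i).* By (3.2), $P_G$ is not of bounded type. We first arrange that it is not projectively so. Suppose $P_G=\varphi Q$ with $Q$ over $\mathcal B$, so that $\varphi\notin\mathcal B$. Add a mode $gv^T$ at an unused frequency as in Lemma 3.2. The new controller $G'$ is simple, and the number of zeros has not increased.

Since $Q$ has rank $p\ge2$, there is $u'\in\mathcal B^m$ with $v^TQu'=0$ and $Qu'\ne0$. Then

$$P_{G'}u'=\varphi Qu',\qquad P_{G'}g=\frac{\varphi Qg}{1-\varphi\,v^TQg},\qquad v^TQg\neq0 .$$

If $P_{G'}$ were projectively of bounded type, comparison of these two columns would give $1-\varphi\,v^TQg\in\mathcal B$. This would imply $\varphi\in\mathcal B$, which is false.

We may thus assume that $P_G$ is not projectively of bounded type and that $\chi$ still has a zero in $\overline{\mathbb C_+}$. Choose a basis $v_1,\dots,v_p$ such that these vectors and their sum $v_0$ lie outside $V_0$. Suppose $v_j^TP_G=\varphi_jQ_j$ with $Q_j$ over $\mathcal B$ for all $j=0,\dots,p$. The rows $Q_1,\dots,Q_p$ are independent, and $\varphi_0Q_0=\sum_{j\ge1}\varphi_jQ_j$. Cramer's rule gives $\varphi_j/\varphi_0\in\mathcal B$, so $P_G$ is projectively of bounded type. This contradiction shows that one of the $v_j$ is suitable. ∎

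**Remark 4.4.** Suppose in addition that $P(\bar s)=\overline{P(s)}$, that $P$ has no blocking zeros on $[0,\infty)$, and that the set of frequencies is symmetric. Then the controller can be chosen real for all large $q$ for which $\{\omega_1,\dots,\omega_q\}$ is symmetric.

To see this, take all vectors $v$ real and add the modes in conjugate pairs. In Step 3°, replace $f(s)$ by $\frac12(f(s)+\overline{f(\bar s)})$. This is allowed if the function being approximated is real on the real axis, as $\delta-1$ is in case (b).

In case (a), choose $v_0,\dots,v_p$ also outside the countably many proper subspaces for which the row vanishes somewhere on $[0,\infty)$. Take $f_0=\sum t_jw_j^2/(s+1)$ with generic $t_j>0$. Its only zero on $[0,\infty]$ is $\infty$, where $\delta=1$. By [21], $f_1$ can be chosen real whenever $\delta$ is positive at the real zeros of $f_0$.

## 5 The Minimal Order for Finite-Dimensional Plants

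Let $X=\mathbb C^n$, and let $(A,B,C,D)$ be minimal. Put $a(s)=\det(s-A)$. Let $b$ be the monic polynomial whose roots are the blocking zeros of $P$, with their multiplicities. It is coprime to $a$. Let $\gamma\ge0$ be the order of the zero of $P$ at infinity.

With $a^\#(s)=\overline{a(-\bar s)}$, the *Hermite matrix* $H=(h_{jl})$ of $a$ is defined by

$$\frac{a(s)\overline{a(s')}-a^\#(s)\overline{a^\#(s')}}{s+\overline{s'}}=\sum_{j,l=0}^{n-1}h_{jl}\,s^j\,\overline{s'}^{\,l}. \tag{5.1}$$

For $\lambda\in\overline{\mathbb C_+}$ put

$$m_\lambda=\begin{cases}\min(\operatorname{ord}_\lambda b,\ \operatorname{ord}_{-\bar\lambda}b)&\text{if }\operatorname{Re}\lambda>0,\\ \lfloor\tfrac12\operatorname{ord}_\lambda b\rfloor&\text{if }\operatorname{Re}\lambda=0.\end{cases}$$

Let $V$ be the matrix that maps the coefficients of a polynomial $f$ of degree less than $n$ to the following numbers:

- the derivatives $f^{(j)}(\lambda)$ for $\lambda\in\overline{\mathbb C_+}$ and $0\le j<m_\lambda$;
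- the coefficients of $s^{n-1},\dots,s^{n-\lceil\gamma/2\rceil}$.

We define $\kappa$ as the number of nonpositive eigenvalues of $VHV^*$, with $\kappa=0$ if $V$ has no rows.

Typically all $m_\lambda$ vanish. In that case $\kappa=0$ if $\gamma=0$. If $\gamma\in\{1,2\}$, then $VHV^*=h_{n-1,n-1}=-2\operatorname{Re}\operatorname{tr}A$, so $\kappa=0$ when $\operatorname{Re}\operatorname{tr}A<0$ and $\kappa=1$ otherwise.

**Theorem 5.1.** *Let the plant be finite-dimensional and minimal, and let Assumption 2.2 hold. Then $N_q\ge pq+\kappa$ for every $q$. Equality holds for all sufficiently large $q$ if*

(i) *$(\omega_k)$ has infinitely many accumulation points, or*

(ii) *$(\omega_k)$ is unbounded and $P$ has no blocking zeros.*

### 5.1 The Lower Bound

In this section $\chi$ denotes the closed-loop characteristic polynomial. It differs from the function in Section 3 by the Hurwitz factor $\det(s-A_L)$. Since

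$$\chi=a\,\det\bigl(s-\mathcal G_1-\mathcal G_2P(s)K\bigr),$$

every controller satisfies

$$b\mid\chi-ad,\qquad\deg(\chi-ad)\le\deg\chi-\gamma-1. \tag{5.2}$$

We move infinity to the origin. Choose a real $\omega_0$, different from all $\omega_k$, with $a(i\omega_0)b(i\omega_0)\ne0$, and put

$$s=i\omega_0+i/x,\qquad\tilde f(x)=x^{\deg f}f(i\omega_0+i/x),\qquad\mathfrak b=x^{\gamma+1}\tilde b .$$

Here and in the Appendix, $x$ and $y$ are scalar variables. The half-plane $\mathbb C_-$ corresponds to $\operatorname{Im}x<0$, and a polynomial in $x$ is called *stable* if all its roots lie there. The frequencies correspond to the real points $x_k=1/(\omega_k-\omega_0)$. Condition (5.2) is equivalent to

$$\tilde\chi\equiv\tilde a\,\tilde d\pmod{\mathfrak b}. \tag{5.3}$$

Let $\bar f$ be the polynomial with conjugated coefficients, and set

$$H_f(x,y)=i\,\frac{f(x)\bar f(y)-\bar f(x)f(y)}{x-y}.$$

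For a monic polynomial $h$, let $\Pi_f$ be the coefficient matrix of the remainder of $H_f$ modulo $h(x)$ and $\bar h(y)$. It is Hermitian of size $\deg h$. Let $\pi(f)$ be its number of positive eigenvalues. We use three facts.

**(H1)** Direct expansion gives

$$H_{f_1f_2}=f_2(x)\bar f_2(y)H_{f_1}+\bar f_1(x)f_1(y)H_{f_2}.$$

Hence, if $f_2$ is coprime to $h$, then $\pi(f_1f_2)\le\pi(f_1)+\deg f_2$. If $f_2$ is moreover a constant multiple of a real polynomial, then $\pi(f_1f_2)=\pi(f_1)$.

**(H2)** The matrix $\Pi_f$ depends only on $f$ modulo $h\bar h$. Indeed, the divided difference of $h\bar h$ equals

$$h(x)\frac{\bar h(x)-\bar h(y)}{x-y}+\bar h(y)\frac{h(x)-h(y)}{x-y},$$

which has remainder zero.

**(H3)** By Hermite's theorem [10], the coefficient matrix of $H_f$ has at most as many positive eigenvalues as $f$ has roots in $\operatorname{Im}x<0$. It is positive definite if $f$ is stable.

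Now let $h$ be the monic polynomial of largest degree with roots in $\operatorname{Im}x\ge0$ such that $h\bar h\mid\mathfrak b$. It vanishes to order $\lceil\gamma/2\rceil$ at $0$, and to order $m_\lambda$ at the image of $\lambda$. If $x$ and $y$ correspond to $s$ and $s'$, then $H_{\tilde a}(x,\bar y)$ is $(x\bar y)^{n-1}$ times (5.1). Thus $\Pi_{\tilde a}$ is congruent to $VHV^*$, and

$$\kappa=\deg h-\pi(\tilde a).$$

*Proof of the lower bound.* For a robust controller of order $N$, Theorem 2.3 gives $d=c\prod_{k\le q}(s-i\omega_k)^p$ with $\deg c=N-pq$. The polynomial $\tilde\chi$ is stable and has degree at least $\deg h$, so $\pi(\tilde\chi)=\deg h$ by (H3). It is coprime to $h$, and by (5.3) so is $\tilde d$. Each factor $s-i\omega_k$ is transformed into a constant multiple of a real polynomial. Hence (H1) and (H2) give

$$\deg h=\pi(\tilde a\tilde d)\le\pi(\tilde a)+N-pq. \qquad ∎$$

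### 5.2 Construction of the Controller

**Step 1°: Reduction to one output.** We find a simple controller whose characteristic polynomial $\chi_1$ is the least common denominator of $P_G$. If $A$ is cyclic, and in particular if $p=1$, the controller of order zero has this property.

Otherwise $p\geq2$. For a simple controller, minimality and the Hautus test show that every root of $\chi$ is a pole of $P_G$. Let $\mathfrak m$ be the least common denominator of $P_G$, and take an unused $\omega_k$ with $\chi(i\omega_k)\ne0$. For generic $u$ and $v$ we have $v^TP_Gu=\mathfrak n/\mathfrak m$ in lowest terms, with $\mathfrak n(i\omega_k)\neq0$. Adding the mode $\varepsilon uv^T/(s-i\omega_k)$ gives

$$\chi'=(\chi/\mathfrak m)\bigl((s-i\omega_k)\mathfrak m-\varepsilon\mathfrak n\bigr).$$

For generic $\varepsilon$, the last factor has simple roots that avoid the roots of $\chi$ and the spectrum of the new controller. The new controller is therefore simple, and every old root has lost at least one unit of multiplicity. After finitely many repetitions all roots are simple, and $\chi_1=\mathfrak m$.

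By (3.2) and Lemma 3.1(c), $P_G$ has the same blocking zeros as $P$, with the same multiplicities. It also has the same $\gamma$. Put $n_1=\deg\chi_1$. The polynomial matrix $\chi_1P_G/b$ is nowhere zero and loses row rank at only finitely many points. For generic $v$, the row $w=\chi_1v^TP_G$ thus has greatest common divisor $b$ and degree $n_1-\gamma$.

**Step 2°: The assignable polynomials.** Let $d_1$ be monic with $\deg d_1\ge n_1$, and let $\nu$ be a polynomial column with $\deg\nu<\deg d_1$. The function $(\nu/d_1)v^T$ can be realized with any cyclic state matrix that has characteristic polynomial $d_1$. By (3.3), adding it gives

$$\chi'=\chi_1d_1-w\nu .$$

The product $w\nu$ can be any multiple of $b$ of degree at most $n_1+\deg d_1-\gamma-1$. To see this, let $w_1$ be an entry of largest degree. Write the given multiple as $\sum w_j\nu_j$, and reduce $\nu_2,\dots,\nu_m$ modulo $w_1$, adjusting $\nu_1$ accordingly. All $\nu_j$ then have degree less than $\deg d_1$.

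Hence every monic $\chi'$ of degree $n_1+\deg d_1$ with $\tilde\chi'\equiv\tilde\chi_1\tilde d_1\pmod{\mathfrak b}$ can be assigned.

**Step 3°: Choice of $d_1$ and $\chi'$.** We may assume $\chi_1(i\omega_0)\ne0$, since $\kappa$ does not depend on $\omega_0$. Put $f=\tilde\chi_1$. By (5.3), (H1) and (H2), $f$ is coprime to $\mathfrak b$ and $\pi(f)=\pi(\tilde a)$. Let $\Lambda$ be the monic least common multiple of $\mathfrak b$ and $\bar{\mathfrak b}$. It is real.

Lemma A.1 provides a polynomial $c$ of degree $\kappa$ without real roots, a stable polynomial $f_0$, and a real polynomial $\psi$ such that

$$f_0\equiv\psi fc\pmod{\mathfrak b}.$$

We take $\deg f_0\geq\deg\mathfrak b$ so large that $j=\deg f_0-n_1-\kappa\ge n_1$. Lemma A.2 then provides real-rooted polynomials $\phi$ and $\phi_1$, coprime to $\Lambda$, with $\deg\phi=\deg\phi_1+j$ and

$$f_0\phi_1\equiv fc\phi\pmod{\mathfrak b}.$$

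Replace $\phi$ by a nearby polynomial $\phi'$ whose roots are distinct unused points $x_k$. Replace $\phi_1$ by the stable polynomial $\phi_1'(x)=\phi_1(x+i\varepsilon)$, with $\varepsilon>0$ small. Add to $f_0$ the remainder of $fc\phi'/\phi_1'-f_0$ modulo $\mathfrak b$. This correction is small and has degree less than $\deg f_0$, so the resulting polynomial $f_0'$ is stable. We obtain

$$f_0'\phi_1'\equiv fc\phi'\pmod{\mathfrak b},$$

where the left side is stable and both sides have the same degree.

*Proof of equality in Theorem 5.1.* Both sides of the last congruence have the same nonzero value at $x=0$. Up to a common constant, $c\phi'$ and $f_0'\phi_1'$ are therefore $\tilde d_1$ and $\tilde\chi'$ for monic polynomials $d_1$ and $\chi'$. The polynomial $\chi'$ is Hurwitz. The roots of $d_1$ are distinct unused points $i\omega_k$, together with $\kappa$ points off the imaginary axis.

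Step 2° assigns $\chi'$ with a state matrix $\operatorname{diag}(i\omega_k)\oplus G'$, where $G'$ is a $\kappa\times\kappa$ companion matrix. Lemma 3.3 now gives $N_q\le pq+\kappa$ for large $q$. ∎

**Corollary 5.2.** *Suppose the plant is minimal, $A$ is cyclic, $P$ has no blocking zeros, and $\gamma\le1$. Then $N_q=pq+\kappa$ for every $q\ge n$ and all frequencies satisfying Assumption 2.2.*

*Proof.* No modes are needed in Step 1°. Take $d_1=c\prod_{k\le q}(s-i\omega_k)$. Here $c=1$ if $\kappa=0$, and $c=s+\mu$ with $\mu>\operatorname{Re}\operatorname{tr}A\geq0$ if $\kappa=1$. If $\gamma=0$, Step 2° assigns any monic polynomial of degree $\deg(ad_1)$. If $\gamma=1$, it assigns any such polynomial whose roots have the same sum as those of $ad_1$, and this sum has negative real part. In both cases we can assign a Hurwitz polynomial and apply Lemma 3.3. ∎

The hypotheses of the corollary are generic when $m\ge2$. At the other extreme, $H$ is negative definite for $P(s)=(s-1)^{-n}$. For any unbounded sequence of frequencies, this plant has $N_q=q+\lceil n/2\rceil$ for large $q$.

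**Remark 5.3.** The restriction on blocking zeros in Theorem 5.1(ii) cannot be dropped. Let $\omega_k=k$ and

$$P(s)=\frac{(s-1)(s-2)}{(s-2-\eta)(s+3)^2},\qquad 0<\eta<1,$$

for which $\kappa=0$. A Hurwitz polynomial satisfies $|\chi(2)|>|\chi(1)|$. For a robust controller of order $q$, however, (5.2) gives

$$\Bigl|\frac{\chi(2)}{\chi(1)}\Bigr|\le\frac{25\eta}{16}\prod_{k\ge1}\Bigl(\frac{4+k^2}{1+k^2}\Bigr)^{1/2}.$$

Hence, for small $\eta$, we have $N_q>q$ for every $q$.

## 6 Robust Control of Unstable Heat Equations

Consider $x_t=\Delta x+cx$ with $c\in\mathbb R$ on the rectangle $(0,1)\times(0,\ell)$. For $0<\theta<1$, the two inputs are the Neumann data on

$$\Gamma_1=(0,\theta)\times\{0\},\qquad\Gamma_2=(1-\theta,1)\times\{\ell\}.$$

The rest of the boundary is insulated, and the outputs are the averages of $x$ over $\Gamma_1$ and $\Gamma_2$. The example in [14, Sec. 7] has $\ell=1$, $\theta=1/2$ and $c=0$, and is first stabilized by static output feedback.

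The operator $A$ is self-adjoint on $L^2$, and $C=\theta^{-1}B^*$ is bounded on the domain of $(c+1-A)^\alpha$ for $1/4<\alpha<1/2$. The system is therefore regular with $D=0$ (cf. [4]), and

$$P(s)=\frac1\theta\sum_{j,k\ge0}\frac{b_{jk}b_{jk}^T}{s-\lambda_{jk}},\qquad\lambda_{jk}=c-\pi^2\Bigl(j^2+\frac{k^2}{\ell^2}\Bigr).$$

Here $b_{jk}$ is a nonzero real multiple of $(1,(-1)^{j+k})^T\int_0^\theta\cos(j\pi\xi)\,d\xi$.

For $\omega\ne0$ the imaginary part of $P(i\omega)$ is definite, since $b_{00}$ and $b_{01}$ are independent. Thus the nonzero harmonics of any period satisfy Assumptions 2.2 and 4.1. The frequency $0$ can be included for all $c$ outside a discrete set.

Suppose that $\theta$ and $\ell^2$ are irrational. Then all eigenvalues are simple and all $b_{jk}$ are nonzero, so Assumption 2.1 holds for every $c$. The sum (4.1) diverges, because $\sum(1+j^2+k^2)^{-1}=\infty$. By Theorem 4.2(i), $N_q=2q$ for large $q$, however many unstable modes there are.

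In the geometry of [14] with $0<c<\pi^2$, only the constant mode is unstable. Every prime $n\equiv1\pmod4$ can be written as $j^2+k^2$ with $j$ odd, and so gives a pole $c-\pi^2n$. The reciprocals of these primes have a divergent sum, so (4.1) fails and again $N_q=2q$ for large $q$. The function $(1,-1)P(s)(1,-1)^T$ is positive on $[0,\infty)$, so Remark 4.4 gives a real controller.

Finally, consider $x_t=x_{\xi\xi}+cx$ on $(0,1)$ with Neumann inputs at both ends and the single output $x(0,t)$. Then

$$P(s)=\frac{(\cosh\sigma,\ 1)}{\sigma\sinh\sigma},\qquad\sigma=\sqrt{s-c}.$$

All modes are controllable and observable, and condition (ii) of Theorem 4.2 holds with $\gamma=1/2$. Let $c$ be any real number with $0\in\rho(A)$, and fix any period. For large $r$, the $2r+1$ harmonics of order at most $r$ are robustly regulated by a real controller with exactly $2r+1$ states.

## A Appendix

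We use the notation of Section 5. A residue class is a *unit* if it is coprime to the modulus.

**Lemma A.1.** *Let $f$ be coprime to $\mathfrak b$, and let $\kappa=\deg h-\pi(f)$. There are a polynomial $c$ of degree $\kappa$ without real roots, a stable polynomial $f_0$ of arbitrarily large degree, and a real polynomial $\psi$ coprime to $\Lambda$, such that $c$ is coprime to $\mathfrak b$ and $f_0\equiv\psi fc\pmod{\mathfrak b}$.*

*Proof.* Let $\mathfrak g=\gcd(\mathfrak b,\bar{\mathfrak b})$. It is real and equals $eh\bar h$, where $e$ has only simple real roots. We first solve the congruence modulo $\mathfrak g$.

**Step 1°: Removing $e$.** Suppose $e=(x-x_0)e_1$. Put $h'=(x-x_0)h$ and $f'=f(1+i\tau\mathfrak g)$ with $\tau$ real. Modulo $h'(x)$ and $\bar h'(y)$ we have

$$H_{1+i\tau\mathfrak g}=-2\tau\,\frac{\mathfrak g(x)-\mathfrak g(y)}{x-y}\equiv-2\tau e_1(x_0)\,h(x)\bar h(y).$$

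By (H1), therefore,

$$H_{f'}\equiv H_f-2\tau e_1(x_0)|f(x_0)|^2\,h(x)\bar h(y).$$

Use the basis $1,x,\dots,x^{\deg h-1},h$ of the residues modulo $h'$. In this basis the matrix of $H_{f'}$ has leading block $\Pi_f$, and only its last diagonal entry depends on $\tau$. Making this entry large gives at least $\pi(f)+1$ positive eigenvalues.

Since $f'\equiv f\pmod{\mathfrak g}$, we may replace $(f,h,\mathfrak g)$ by $(f',h',(x-x_0)\mathfrak g)$. After finitely many repetitions we have $\mathfrak g=h\bar h$ and $\pi(f)\ge l-\kappa$, where $l=\deg h\ge1$.

**Step 2°: Reduction to degree $l$.** For a real residue $t$ modulo $\mathfrak g$, consider the congruence $t\alpha_2\equiv\alpha_1$. The unknowns are real polynomials with $\alpha_2$ monic of degree $l$ and $\deg\alpha_1<l$. This is a square linear system of size $2l$.

If $t$ is the inverse of a monic polynomial of degree $l$ that is a unit, comparison of degrees shows that the system is nonsingular, and $\alpha_2$ is that polynomial. Hence, for all $t$ outside a proper algebraic set, there is a solution with $\alpha_2$ a unit.

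Take a real polynomial of large degree with simple real roots, coprime to $\mathfrak g$. Let $\vartheta$ be a stable polynomial of the same degree close to it. By (H1) and continuity, $\pi(f\bar\vartheta)\ge l-\kappa$. The residues $f\bar\vartheta=F_1+iF_2$, with $F_1$ and $F_2$ real, fill an open set as $\vartheta$ varies. We can thus arrange that $F_2$ is a unit and that $t=F_1/F_2$ is generic in the above sense. With the real unit $\psi_0=\alpha_2/F_2$ we get

$$\psi_0f\bar\vartheta\equiv\alpha:=\alpha_1+i\alpha_2\pmod{\mathfrak g}.$$

By (H1) and (H2), $\pi(\alpha)\ge l-\kappa$. Since $\deg\alpha=l$, the matrix $\Pi_\alpha$ is the full coefficient matrix of $H_\alpha$. By (H3) we can write $\alpha=\alpha_s\bar c$ with $\alpha_s$ stable and $\deg c=\kappa$. All these factors are units. Hence $f_0=\alpha_s\vartheta$ is stable and satisfies

$$f_0\equiv\psi_1fc\pmod{\mathfrak g},\qquad\psi_1=\frac{\psi_0\,\vartheta\bar\vartheta}{c\bar c},$$

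where $\psi_1$ is a real unit.

**Step 3°: Lifting to $\mathfrak b$.** We return to the original $f$ and $\mathfrak g$, for which the last congruence also holds. Perturb $c$ so that it has no real roots and is coprime to $\mathfrak b$. Restore the congruence by a small correction of $f_0$ of degree less than $\deg\mathfrak g$. Then add a small generic multiple of $\mathfrak g$, so that $f_0$ is coprime to $\mathfrak b$. Since $\deg f_0$ is large, $f_0$ remains stable.

The unit $\psi_2=f_0/(fc)$ modulo $\mathfrak b$ satisfies $\psi_2\equiv\psi_1\equiv\bar\psi_2\pmod{\mathfrak g}$. By the Chinese remainder theorem, there is a unique residue $\psi$ modulo $\Lambda$ that equals $\psi_2$ modulo $\mathfrak b$ and $\bar\psi_2$ modulo $\bar{\mathfrak b}$. It is a unit, and it is real by uniqueness. ∎

**Lemma A.2.** *Assume (i) or (ii) of Theorem 5.1. Let $\psi$ be a real unit modulo $\Lambda$, and let $j\ge0$. There are real polynomials $\phi$ and $\phi_1$ with only real roots, coprime to $\Lambda$, such that*

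$$\phi\equiv\psi\phi_1\pmod\Lambda,\qquad\deg\phi=\deg\phi_1+j .$$

*Given $k_0$, they can be chosen so that the roots of $\phi$ are approximated arbitrarily well by distinct points $x_k$ with $k>k_0$.*

*Proof.* Assume (i), and put $l=\deg\Lambda$. Choose monic polynomials $\phi_0$ and $\phi_2$ of degrees $l$ and $l+j$. Their roots are taken to be distinct accumulation points of $(x_k)$ at which $\Lambda\ne0$.

Choose a real-rooted unit $\phi_3$ of degree $l$ such that $\phi_3\psi/\phi_2$ is positive at the real roots of $\Lambda$. This is possible because fewer than $l$ sign changes are needed. Then $\phi_3\psi/\phi_2=\exp\eta$ for some $\eta$ in the real algebra $\mathbb R[x]/(\Lambda)$.

Let $\phi_{0,r}$ be the monic polynomial of degree $l$ congruent to $\phi_0\exp(-\eta/r)$. It tends to $\phi_0$ as $r\to\infty$, so it is real-rooted for a large integer $r$. The polynomials $\phi=\phi_2\phi_0^{\,r}$ and $\phi_1=\phi_3\phi_{0,r}^{\,r}$ have the required properties.

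Assume (ii), so that $\Lambda=x^{\gamma+1}$. Let $\phi_2$ have $j$ distinct roots among the $x_k$ with $k>k_0$, and write

$$\phi_2/\psi\equiv c_0(1+c_1x+\dots+c_\gamma x^\gamma).$$

Choose $y_1,\dots,y_\gamma$ among the remaining numbers $1/x_k$, $k>k_0$, with $|y_1|\ge1$ and $|y_{l+1}|\ge2|y_l|$. Solve the Vandermonde system

$$\sum_l r_l\,y_l^{\,t}=c_{t+1},\qquad 0\le t<\gamma,$$

and put

$$\phi=\phi_2\prod_l(1-y_lx),\qquad\phi_1=c_0\prod_l(1-y_lx)\Bigl(1+\sum_l\frac{r_lx}{1-y_lx}\Bigr).$$

Then $\phi\equiv\psi\phi_1\pmod\Lambda$.

For each Lagrange basis polynomial of the nodes $y_l$, the absolute values of its coefficients sum to at most $4^{\gamma-1}$. Thus $|r_l|\le R$ for some $R>0$ independent of the nodes. Take $|y_1|>8\gamma R$. On each circle $|y-y_l|=2\gamma R$ we then have $\bigl|\sum_t r_t/(y-y_t)\bigr|\le1/2$. By Rouché's theorem, $y^\gamma\phi_1(1/y)$ has exactly one root inside each circle. These roots are nonzero, and they are real by symmetry. Hence $\phi_1$ is real-rooted of degree $\gamma$. ∎
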